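\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\en}{\epsilon_n}

\title{\bf Optimal Inference on the Information Gain of a Modality at Every Signal Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected relative entropy $H_m$ measures what one modality adds to a generalized linear model. Jin, Wu and Li (2026) gave a non-central chi-squared approximation for its deviance estimator when $H_m=o(n^{-2/3})$ and $o(n^{1/3})$ variables survive screening. We prove that an extrapolated and rescaled deviance has a non-central chi-squared approximation uniformly from $H_m=0$ to $H_m$ of constant order, with $o(n/\log n)$ retained variables. No statistic has this property when their number is proportional to $n$. The resulting intervals have asymptotically exact coverage and length of order $\sqrt{H_m/n}+\sqrt d/n$, where $d$ counts only the variables of the modality. For linear and logistic regression, outside the classical case of bounded $d$ and $nH_m$, we also determine the best possible accuracy of a valid confidence bound, including the constant. Our bounds attain it.
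\end{abstract}

\section{Introduction}

A study that records several kinds of measurements on each subject must often decide whether one of them is worth its cost. A p-value does not settle this question, since a significant modality may add very little. What is needed is an interval for the amount added, and the interval should be reliable whether that amount is zero, small or large.

For generalized linear models, Jin, Wu and Li \cite{JWL} measure this amount by the expected relative entropy (ERE) $H_m$, a form of the information gain of Kent \cite{Kent}. They screen the covariates down to $O_P(n^{2\kappa})$ variables and compare two penalized fits. Their main result, Theorem 2, approximates the deviance difference by a non-central $\chi^2$ distribution. It assumes $\kappa<1/6$ and that the coefficients of the modality have norm $O(n^{\kappa-1/2})$. Hence $H_m=o(n^{-2/3})$, which excludes every modality that carries a fixed amount of information. Their non-centrality parameter is linked to $nH_m$ up to an $o(n)$ term, an error that may exceed the length of the interval.

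Other work covers parts of the problem. In fixed dimension, the likelihood ratio is asymptotically $\chi^2$ under the null and normal under a fixed alternative \cite{Kent,Vuong}. With growing dimension, Portnoy \cite{Por} obtained the null approximation for $o(n^{2/3})$ parameters of an exponential family, and Shi et al.\ \cite{Shi} treated local alternatives with $o(n^{1/3})$ active parameters. The usual null approximation fails in proportional dimension \cite{Sur}. Liao and Shi \cite{LS} compare sieve models with uniformly correct size by removing the leading bias of the likelihood ratio. For a related group parameter in sparse linear models, Guo et al.\ \cite{Guo} obtain validity at zero by enlarging the variance, so their intervals are never shorter than order $n^{-1/2}$. Hudson \cite{Hud} obtains the rate $n^{-1}$ at zero under Donsker conditions.

A separate literature reduces the bias of estimators of smooth functionals. The ordinary jackknife gives root-$n$ normality for $Z$-estimators up to dimension about $n^{2/3}$ \cite{Lin}. Higher-order corrections reach nearly linear dimension in problems such as covariance functionals, exponential families and least squares projections \cite{Kol,KL,CK}. These results control the error at the scale $n^{-1/2}$. Near $H_m=0$ we need accuracy $o(\sqrt d/n)$, where the dimension $d$ of the modality may be one while the nuisance dimension is almost $n$.

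In this article, we prove a single non-central $\chi^2$ approximation, with an explicit error bound, for all bounded $H_m$ and up to $o(n/\log n)$ retained variables. For linear and logistic regression, it removes the three extra conditions imposed for Theorem 2 of \cite{JWL} and allows the whole range of $\kappa$ in their screening step. We then prove a matching efficiency bound with the exact constant. It holds at every covariate distribution in our class, and it remains informative where the usual semiparametric bound degenerates. We know of no earlier result of either kind. Our estimator differs from that of \cite{JWL}: it screens on a vanishing fraction of the data and replaces the penalty by an extrapolation.

Section 2 defines the estimator, Section 3 states the results, and Section 4 describes their limits. All proofs are in the Supplementary Materials.

\section{Expected Relative Entropy}
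\subsection{Model Setup}

The $p$ covariates are divided into modalities, and the response has density
\[
p(y\mid x)=\exp\{yx^T\beta^*-b(x^T\beta^*)+c(y)\}.
\]
Let $\cM$ be the support of $\beta^*$, and let $S\supset\cM$ be a set of retained variables. The set $S$ is either fixed or computed from independent data, on which we condition; Corollary \ref{cor} constructs it. Let $q=|S|$, and let $d\ge1$ of these variables belong to modality $m$. Except when discussing screening, $x$ means $x_S\in\R^q$. The subscripts $m$ and $-m$ indicate the coordinates inside and outside the modality.

For $z=(y,x)$ put $\ell_\beta(z)=b(x^T\beta)-yx^T\beta$. The best reduced fit $\beta_0$ vanishes on the modality and solves
\begin{equation}\label{score}
\E[x_{-m}\{y-b'(x^T\beta_0)\}]=0.
\end{equation}
The reduced model need not be correct. With $g_1=2(\ell_{\beta_0}-\ell_{\beta^*})$, define
\[
H_m=\E g_1,\qquad \sigma^2=\Var(g_1),\qquad v=\frac{\sigma^2}{4H_m},\qquad \tau^2=2d+n\sigma^2,
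\]
where $v=1$ if $H_m=0$. Thus $H_m$ is twice the expected Kullback--Leibler divergence between the full and reduced models.

In \cite{JWL} the reduced model is further restricted to $\cM$. Call that version $H_m^{\rm or}$. Then $H_m\le H_m^{\rm or}$, and both vanish exactly when $\beta_m^*=0$. Our tests and lower confidence bounds are therefore valid for both versions. The two are equal if the retained noise variables outside the modality are orthogonal to the residual of the restricted fit, and in particular if there are none. The next example shows that two-sided inference on $H_m^{\rm or}$ needs some further assumption.

\begin{ex}[The oracle version]
Consider a linear model with three standard normal covariates whose correlations are all $1/2$, and let the first covariate be the modality. The vectors $\beta^*=(1,0,1)^T$ and $(1,e^{-n},1)^T$ are asymptotically indistinguishable, and every marginal slope is at least one. They give $H_m^{\rm or}=3/4$ and $2/3$, respectively.
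\end{ex}

\begin{ex}[Why two corrections are needed]
Consider a linear model with $x\sim N(0,I_q)$ and $q<n$. Given the design, the deviance difference is non-central $\chi^2_d$, with a non-centrality distributed as $H_m\chi^2_{n-q+d}$. Its mean is $d+nH_m-(q-d)H_m$. For fixed $H_m>0$, the last term dominates the standard deviation once $q-d\gg\sqrt n$. Moreover $\sigma^2=4H_m+2H_m^2$, so $v=1+H_m/2$. The law $\chi^2_{d,nH_m}$ therefore has the wrong variance even in fixed dimension.
\end{ex}

\subsection{Estimation of the Expected Relative Entropy}

Let $Z_i=(Y_i,X_i)$, $i\le n$, be independent copies of $z$, with $n\ge3$. Put
\[
L=\log n,\qquad \delta=\sqrt{(q+L)/n},\qquad \en=\delta\sqrt L,\qquad N=\lceil 8L/\log(1/\en)\rceil .
\]
The order $N$ is bounded when $q\le n^{1-c}$. For $A\subset\{1,\dots,n\}$ let
\[
T_A=\frac2{|A|}\Big\{\min_{\beta:\,\beta_m=0}\sum_{i\in A}\ell_\beta(Z_i)-\min_\beta\sum_{i\in A}\ell_\beta(Z_i)\Big\}.
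\]
We truncate $T_A$ at $n$, and set it to zero if either minimum is not attained. For $j\le N$ let $k_j=n-(j-1)\lfloor n/(2N)\rfloor$. Let $\bar T_j$ be the average of $T_A$ over $n^4$ independent, uniformly drawn subsets of size $k_j$. Our estimator is
\begin{equation}\label{est}
\hat H_m=\sum_{j=1}^Nc_j\bar T_j,\qquad c_j=\prod_{l\ne j}\frac{k_j}{k_j-k_l}.
\end{equation}
These weights extrapolate a polynomial in $1/k$ to $1/k=0$. This is the generalized jackknife \cite{SGO}, which has been applied to smooth functionals in \cite{JH,Kol}.

To estimate $v$, replace $\beta^*$ and $\beta_0$ in $g_1(Z_i)$ by the two maximum likelihood estimators. Let $\hat T$ and $\hat\sigma^2$ be the empirical mean and variance of the resulting $n$ values, and set
\[
\hat v=\frac{\hat\sigma^2/4+\sqrt{\en}}{\hat T+\sqrt{\en}} .
\]
If either estimator fails to exist uniquely, set $\hat v=1$.

\section{Theoretical Results}

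We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{L^r}$ for its $r$th moment norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The distribution function of $\chi^2_{d,\lambda}$ is $F_{d,\lambda}$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $E_m$ be the $q\times d$ matrix that embeds the coordinates of the modality, and define
\begin{gather*}
J=\E\{b''(x^T\beta^*)xx^T\},\qquad J_0=\E\{b''(x^T\beta_0)x_{-m}x_{-m}^T\},\qquad \Omega=E_m^TJ^{-1}E_m,\\
B=J^{-1}E_m\Omega^{-1/2},\qquad \xi=\{y-b'(x^T\beta^*)\}B^Tx,\qquad \phi=g_1-H_m.
\end{gather*}
Fix $K\ge1$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $K$.

\begin{con}\label{c1}
$\|u^Tx\|_{\psi_2}\le K$ for every unit vector $u$.
\end{con}
\begin{con}\label{c2}
Equation \eqref{score} has a solution with $\|\beta^*-\beta_0\|\le K$, and all eigenvalues of $J$ and $J_0$ are at least $1/K$.
\end{con}
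\begin{con}\label{c3}
Almost surely, $x^T\beta^*$ and $x^T\beta_0$ lie in an interval $I$, possibly $\R$, on whose $1/K$-neighborhood $b$ is finite and $b''\le K$.
\end{con}
\begin{con}\label{c4}
$\en\le c_0$ for a sufficiently small constant $c_0=c_0(K)$.
\end{con}

Let $\cP(K)$ be the class of laws satisfying Conditions \ref{c1}--\ref{c3}, for given $b$, $q$ and $d$. Condition \ref{c3} always holds for linear and logistic regression. For Poisson and exponential regression, it holds when the two linear predictors stay in a compact subset of the natural parameter space. Note that $\en\to0$ exactly when $q=o(n/\log n)$.

\begin{thm}\label{t1}
Under Conditions \ref{c1}--\ref{c4},
\[
n(\hat H_m-H_m)=\sum_{i=1}^n\phi(Z_i)+\frac1{n-1}\sum_{i\ne j}\xi(Z_i)^T\xi(Z_j)+R_n,\qquad \|R_n\|_{L^2}\le C\delta\tau .
\]
In particular, $\|\hat H_m-H_m\|_{L^2}=\{1+O(\delta)\}\tau/n\asymp\sqrt{H_m/n}+\sqrt d/n$.
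\end{thm}

For comparison, the bound in Theorem 1 of \cite{JWL} is $n^{-1/2}+|\cM|(\log n)/n$. Ours is always $O(n^{-1/2})$, can be as small as $n^{-1}$, and does not involve the nuisance dimension. The next theorem is the main result.

\begin{thm}\label{t2}
(a) Under Conditions \ref{c1}--\ref{c4},
\[
\sup_{u\in\R}\Big|P\Big(d+\frac{n\hat H_m}{v}\le u\Big)-F_{d,\,nH_m/v}(u)\Big|\le C\Big(\frac{q+\log n}{n}\Big)^{1/14}.
\]
(b) Let $q=o(n/\log n)$, and put $\pi(\theta)=F_{d,\,n\theta/\hat v}(d+n\hat H_m/\hat v)$ for $\theta\ge0$. Uniformly over $\cP(K)$, the law of $\pi(H_m)$ tends to the uniform law on $[0,1]$. For fixed $\alpha\in(0,1)$, the interval $\{\theta\ge0:\alpha/2\le\pi(\theta)\le1-\alpha/2\}$ has coverage $1-\alpha+o(1)$ and length $O_P(\tau/n)$, again uniformly.
\end{thm}

The interval is obtained by the usual inversion of the non-central $\chi^2$ distribution \cite{KH}, with $n/\hat v$ as the sample size. The p-value for $H_m=0$ is $1-\pi(0)$. The one-sided bounds are
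\[
\hat L_\alpha=\inf\{\theta\ge0:\pi(\theta)\le1-\alpha\},\qquad \hat U_\alpha=\sup\{\theta\ge0:\pi(\theta)\ge\alpha\},
\]
with $\sup\emptyset=0$. We next relate Theorem \ref{t2} to the non-centrality parameter $\Gamma_n=n\beta_m^{*T}\Omega^{-1}\beta_m^*$ of \cite{JWL}.

\begin{pro}\label{p1}
(a) On $\cP(K)$, we have $H_m\asymp\|\beta^*-\beta_0\|^2\asymp\|\beta^*_m\|^2$, $v\asymp1$, $|v-1|\le CH_m^{1/2}$ and $|nH_m-\Gamma_n|\le CnH_m^{3/2}$.

(b) Let $q=o(n/\log n)$. The Kolmogorov distance from $d+n\hat H_m$ to $\chi^2_{d,nH_m}$ tends to zero if $H_m\to0$. Its distance to $\chi^2_{d,\Gamma_n}$ tends to zero if $H_m=o(n^{-1/2})$.
\end{pro}

Thus the approximating law of \cite{JWL} is the weak-signal case of Theorem \ref{t2}. The following corollary returns to their ultra-high-dimensional setting, and its assumptions are contained in their Conditions 1, 3, 8 and 9. It combines marginal screening \cite{FS} with a held-out sample \cite{WR}.

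\begin{cor}\label{cor}
Consider linear or logistic regression with $\log p=O(n^a)$, $0<a<1$. Suppose the full covariate vector has bounded sub-Gaussian norm, its covariance has eigenvalues bounded away from zero, and $\Var(x^T\beta^*)$ is bounded. Suppose the population marginal slope of each active variable is at least a constant times $n^{-\kappa}$ in absolute value, where $0<\kappa<(1-a)/2$. Using $\lceil n/\log n\rceil$ held-out observations, let
\[
S=\{j:|\widehat{\Cov}(x_j,y)|\ge n^{-\kappa}/\log n\}.
\]
With probability tending to one, $S\supset\cM$, $q=O(n^{2\kappa}\log^2n)$, and Conditions \ref{c1}--\ref{c3} hold with a fixed $K$. On this event, either $d=0$ and $H_m=0$, or Theorems \ref{t1} and \ref{t2} apply.
\end{cor}

We now show that no valid confidence bound is more accurate than ours. Accuracy is measured by the probability of excluding a false value at distance $t\tau/n$ from the truth.

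\begin{thm}\label{t3}
Suppose $b''\le K$ on $\R$ and $q=o(n/\log n)$. Let $P^{(n)}\in\cP(K)$ be any sequence of laws, with ERE $H_m$ and $\tau\to\infty$. Fix $t>0$ and $\alpha\in(0,1)$.

(a) If an upper bound $\hat U$ has coverage at least $1-\alpha-o(1)$ uniformly over $\cP(2K)$, then
\[
\limsup_n P^{(n)}(\hat U<H_m+t\tau/n)\le\Phi(t-z_\alpha).
\]

(b) If a lower bound $\hat L$ has coverage at least $1-\alpha-o(1)$ under $P^{(n)}$, then there are laws $Q^{(n)}\in\cP(2K)$ with $H_m(Q^{(n)})=H_m+\{t+o(1)\}\tau/n$ and $\tau(Q^{(n)})/\tau\to1$ such that
\[
\limsup_n Q^{(n)}(\hat L>H_m)\le\Phi(t-z_\alpha).
\]

(c) The bound $\hat U_\alpha$ attains equality in (a). The bound $\hat L_\alpha$ attains equality in (b) for every such sequence $Q^{(n)}$.
\end{thm}

Hence $\tau^2/n^2=\sigma^2/n+2d/n^2$ acts as the efficient variance for confidence bounds. The first term is the usual first-order variance, and the second dominates when $nH_m\ll d$. Part (a) holds at each sequence of laws, so a valid upper bound cannot do better even at one favored distribution. Finally, the dimension range in Theorem \ref{t2} is optimal up to one logarithm.

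\begin{pro}\label{p2}
Consider a linear model with $x\sim N(0,I_q)$, $d=1$ and $\liminf q/n>0$. There is no statistic $\hat H_m$ for which the left side of Theorem \ref{t2}(a) tends to zero uniformly over $\|\beta^*\|\le3$.
\end{pro}

\section{Discussion}

After a bias correction and a change of scale, one non-central $\chi^2$ family describes the deviance under null, local and fixed alternatives. Several limits remain. We have not treated dimensions between $n/\log n$ and $n$. Theorem \ref{t3} leaves out the classical regime in which $d$ and $nH_m$ are both bounded. As in \cite{JWL}, the dispersion is known and the screening step relies on marginal signals. Two-sided intervals for $H_m^{\rm or}$ need an extra assumption such as the one in Section 2.1. Lastly, \eqref{est} requires polynomially many convex fits, but its order and number of subsets were chosen for the proofs and are too large for routine use. We report no numerical study.

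\newpage
\begin{center}\textbf{\Large Supplementary Materials}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

Write $H=H_m$, $w=\beta^*-\beta_0$ and $h=\|w\|\le K$. Let $P$ be the law of $z$, and let $P_k$ be the empirical measure of $k$ observations. By taking $c_0$ small, we may assume that $n$ is large, $N\le L$ and $(6e)^N\le\sqrt n$.

We expand the full model at $\theta=\beta^*$. We expand the reduced model, which has covariates $x_{-m}$ and Hessian $J_0$, at $\theta=\beta_0$. In either model put $\eta=x^T\theta$ and
\[
b_0=b'(\eta)-y,\quad b_l=\frac{b^{(l+1)}(\eta)}{l!}\ \ (l\ge1),\quad \psi(u)=\sum_{l\ge0}b_lu^l,\quad \Psi(u)=\sum_{l\ge0}\frac{b_lu^{l+1}}{l+1}.
\]
Then $P[b_0x]=0$ in each model. When both models appear, a superscript $0$ marks the reduced one, and its vectors and matrices are padded with zeros. The bounds of Lemma \ref{l1} are used throughout.

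\subsection{Proof of Proposition \ref{p1}(a)}
Let $\varepsilon=y-b'(\eta)$. Taylor's formula gives
\[
g_1=2\varepsilon x^Tw+\cK(x),\qquad \cK(x)=2(x^Tw)^2\int_0^1(1-u)b''(\eta-ux^Tw)\,du .
\]
For $0\le u\le1$ we have $\E\{b''(\eta-ux^Tw)(x^Tw)^2\}=w^TJw+O(uh^3)$. Integration gives $H=w^TJw+O(h^3)$, and integration over small $u$ alone gives $H\ge ch^2$. Also
\[
\sigma^2=4w^TJw+\Var(\cK)=4w^TJw+O(h^4).
\]
Hence $H\asymp\sigma^2\asymp h^2$, $|v-1|\le Ch$ and $\tau^2\asymp d+nh^2$. By convexity and \eqref{score},
\[
H/2\le\E[\{b'(\eta)-b'(\eta^0)\}x^Tw]=\E[\{b'(\eta)-b'(\eta^0)\}x_m^T\beta_m^*]\le Ch\|\beta^*_m\| .
\]
Since $w_m=\beta_m^*$, this shows that $h\asymp\|\beta_m^*\|$.

Expanding \eqref{score} gives $\|(Jw)_{-m}\|\le Ch^2$. Block inversion gives
\begin{equation}\label{block}
J^{-1}=BB^T+(J_{-m,-m})^{-1},\qquad B^TJB=I_d,\qquad (JB)_{-m}=0 .
\end{equation}
Since $B^TJw=\Omega^{-1/2}\beta_m^*$, we obtain $w^TJw=\Gamma_n/n+O(h^4)$, which finishes the proof. We also obtain $\|w-B\Omega^{-1/2}\beta^*_m\|\le Ch^2$. For later use we record that, for unit vectors $u$,
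\begin{equation}\label{pop}
\Cov(\xi)=I_d,\quad \|u^T\xi\|_{L^4}\le C,\quad \|\phi\|_{L^4}\le Ch,\quad \|\phi-2\xi^T\Omega^{-1/2}\beta_m^*\|_{L^2}\le Ch^2 .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}
\emph{Step 1: a formal expansion.} Let $Q=P+\D$, where $\D$ is a linear combination of $P$ and finitely many point masses, with coefficients linear in some formal variables. The score equation $Q[x\psi(x^T\Delta)]=0$ reads
\begin{equation}\label{rec}
J\Delta=-\sum_{l\ge2}P[b_lx(x^T\Delta)^l]-\sum_{l\ge0}\D[b_lx(x^T\Delta)^l].
\end{equation}
For a formal power series $\Delta$ with no constant term, the degree-$j$ part of the right side involves only parts of $\Delta$ of lower degree. So there is a unique solution of this form. By induction, its degree-$j$ part is the integral against $\D^{\otimes j}$ of a kernel of polynomial growth that does not depend on $\D$. Substituting and symmetrizing, we obtain symmetric kernels $g_j$, with $g_1$ as before, such that
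\begin{equation}\label{vm}
Qg_1+2Q[\Psi^0(x^T\Delta^0)-\Psi(x^T\Delta)]=H+\sum_{j\ge1}\frac1{j!}\int g_j\,d\D^{\otimes j}.
\end{equation}
This is an identity of formal series, and no convergence is asserted. Put
\[
\bar g_j(z_1,\dots,z_j)=\int g_j\,d\bigotimes_{i\le j}(\delta_{z_i}-P).
\]
This is the completely degenerate projection of $g_j$, so $\|\bar g_j\|_{L^2}\le\|g_j\|_{L^2}$. These kernels play the role of the higher-order influence functions of \cite{Rob}. For $|A|=k$ define
\[
F_A=H+\sum_{j=1}^N\frac1{j!\,k^j}\sum_{i_1,\dots,i_j\in A}\bar g_j(Z_{i_1},\dots,Z_{i_j}).
\]
Lemma \ref{l2} shows that $\|T_A-F_A\|_{L^2}\le Cn^{-3}$ and $\|F_A\|_{L^2}\le C$ for $n/2\le k\le n$.

\emph{Step 2: extrapolation.} The spacing of the $k_j$ is at least $n/(3N)$, so
\[
\sum_j|c_j|\le\sum_j\frac{(3N)^{N-1}}{(j-1)!(N-j)!}\le(6e)^N\le\sqrt n .
\]
Let $\bar F_k$ be the average of $F_A$ over all subsets of size $k$. Averaging over $n^4$ random subsets instead causes an $L^2$ error of at most $Cn^{-2}$. Hence $\|\hat H_m-\sum_jc_j\bar F_{k_j}\|_{L^2}\le Cn^{-3/2}$.

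Write $(k)_r=k(k-1)\cdots(k-r+1)$. A $j$-tuple with $r$ distinct indices lies in a random $k$-subset with probability $(k)_r/(n)_r$. The quantity $k^{-j}(k)_r$ is a polynomial in $1/k$ of degree $j-1<N$, with constant term $1\{r=j\}$. The $c_j$ are the Lagrange weights for evaluating such a polynomial at zero, so they remove every tuple with a repeated index. Therefore
\[
\sum_jc_j\bar F_{k_j}=H+\sum_{j=1}^NU_j/j!,
\]
where $U_j$ is the $U$-statistic with kernel $\bar g_j$ computed from the whole sample.

\emph{Step 3: the higher-order terms.} The $U_j$ are orthogonal, and $\E U_j^2=\|\bar g_j\|^2_{L^2}/\binom nj$. Let $\bar q=q+L$ and $\omega=h+\sqrt{d/\bar q}$. Use Lemma \ref{l3} together with $(n)_j\ge(n/2)^j$, $j!\ge(j/e)^j$ and $N\delta^2\le\en^2$. This gives
\[
\E\Big(n\sum_{j=3}^N\frac{U_j}{j!}\Big)^2\le n\omega^2\sum_{j=3}^N(Cj\delta^2)^{j-1}\le Cn\omega^2\delta^4\le C(h^2\bar q+d)\delta^2\le C\tau^2\delta^2 .
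\]
By the same lemma, replacing $\bar g_2/2$ by $\xi(z)^T\xi(z')$ changes $nU_2/2$ by at most $Ch\sqrt q\le C\tau\delta$ in $L^2$. Finally, $\bar g_1=\phi$ and $n^{-1/2}\le\tau\delta$. This proves the expansion. Its two leading terms are orthogonal and have total variance $n\sigma^2+2dn/(n-1)$, which gives the last assertion.

\subsection{Proof of Theorem \ref{t2} and Proposition \ref{p1}(b)}
For $G\sim N(0,I_d)$ and $u>0$, put
\[
M_u=2\sqrt{nHu}\,G_1+u(\|G\|^2-d).
\]
This variable has the law of $u(\chi^2_{d,nH/u}-d)-nH$. For part (a) we must therefore compare $n(\hat H_m-H)$ with $M_v$. By Lemma \ref{l4}, $M_v$ falls in any interval of length $s\tau$ with probability at most $C\sqrt s$.

Let $W$ be the sum of the two leading terms in Theorem \ref{t1}. Following Lindeberg's method, replace the vectors $(\phi(Z_i),\xi(Z_i))$ one at a time by independent centered Gaussian vectors with the same covariance. Call the final result $W'$. At step $i$ the statistic is affine in the $i$th vector $(\phi_i,\xi_i)$, with linear part $\phi_i+\xi_i^TA_i$. Here $A_i=2(n-1)^{-1}\sum_{j\ne i}\xi_j$ is independent of that vector. By \eqref{pop}, each coordinate of $A_i$ has $L^4$ norm at most $Cn^{-1/2}$. Thus
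\[
\E|\phi_i+\xi_i^TA_i|^3\le C\{h^3+(d/n)^{3/2}\}\le C\tau^3n^{-3/2}.
\]
The first two moments match at each step. Hence, for smooth $f$,
\begin{equation}\label{lind}
|\E f(W/\tau)-\E f(W'/\tau)|\le Cn^{-1/2}\sup|f'''| .
\end{equation}

In terms of the Gaussian vectors, write $\sum_i\phi_i=\sqrt n\sigma G_0$ and $\sum_i\xi_i=\sqrt nG$. Then
\[
W'=\sqrt n\sigma G_0+\|G\|^2-(n-1)^{-1}\sum_i\|\xi_i-\bar\xi\|^2 .
\]
The subtracted term is distributed as $\chi^2_{(n-1)d}/(n-1)$, so it is within $C\sqrt{d/n}$ of $d$ in $L^2$. Rotate $G$ so that $G_0$ is independent of $G_2,\dots,G_d$, and let $\varrho=\Cov(G_0,G_1)$. If $h=0$, take $G_0=G_1$. The last bound in \eqref{pop} gives $\sigma^2(1-\varrho^2)\le Ch^4$, so
\[
\|G_1^2-G_0^2\|_{L^2}=2\sqrt{1-\varrho^2}\le Ch.
\]
Now form $M_v$ from $(G_0,G_2,\dots,G_d)$. Since $\sigma=2\sqrt{Hv}$ and $|v-1|\le Ch$,
\[
\|W'-M_v\|_{L^2}\le C(\sqrt{d/n}+h\sqrt d)\le C\tau\delta .
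\]
Apply \eqref{lind} to smooth approximations, of width $s$, to indicators of half-lines. Apply Chebyshev's inequality to $R_n$ and $W'-M_v$. The Kolmogorov distance in (a) is then at most
\[
C(\sqrt s+s^{-3}n^{-1/2}+s^{-2}\delta^2).
\]
The choice $s=\delta^{2/7}$ gives $C\delta^{1/7}$, which proves (a).

For (b), Lemma \ref{l2} shows that with probability tending to one, each fitted loss is within $C\en\{1+|b_0(Z_i)|\}$ of $\ell_\theta(Z_i)$. So $\hat T-H$ and $\hat\sigma^2-\sigma^2$ are $O_P(\en)$. It follows that
\[
\hat v-v=\frac{\sqrt{\en}\,(1-v)}{H+\sqrt{\en}}+O_P(\sqrt{\en})=O_P(\en^{1/4}),
\]
where we used $|1-v|\le C\sqrt H$. Let $\mathcal G_u$ be the distribution function of $M_u$. Since $\|M_u-M_v\|_{L^2}\le C\tau|u-v|$, Lemma \ref{l4} and Chebyshev's inequality give
\begin{equation}\label{cont}
\sup|\mathcal G_u-\mathcal G_v|\le C|u-v|^{2/5}.
\end{equation}
Now $\pi(H)=\mathcal G_{\hat v}\{n(\hat H_m-H)\}$, so it is asymptotically uniform by (a) and \eqref{cont}. The confidence set is an interval, possibly empty, because $\pi$ is non-increasing. When $\hat v\le C$, Chebyshev's inequality for $\chi^2_{d,\lambda}$ shows that each of its points satisfies $n|\hat H_m-\theta|\le C_\alpha\sqrt{d+n\theta}$. Together with Theorem \ref{t1}, this gives $n|\theta-H|=O_P(\tau)$ throughout the interval. All these bounds are uniform over $\cP(K)$.

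The first claim of Proposition \ref{p1}(b) follows from (a) and \eqref{cont} with $u=1$. For the second, $|nH-\Gamma_n|\le C\sqrt nH\tau=o(\tau)$. If $\chi^2_{d,nH}$ and $\chi^2_{d,\Gamma_n}$ are built from the same $G$, they differ by $o(\tau)$ in $L^2$, and Lemma \ref{l4} applies again.

\subsection{Proof of Corollary \ref{cor}}
Here constants depend on those in the statement. The assumptions make $\|\beta^*\|$ bounded and $y$ sub-Gaussian. Let $u$ be a unit vector and let $\theta$ be bounded. By the Paley--Zygmund and Markov inequalities, the event $\{|x^Tu|\ge c,\ |x^T\theta|\le C\}$ has probability bounded away from zero. So the Hessian of the risk is uniformly positive definite on bounded sets.

In the logistic model, with $\mu=b'(x^T\beta^*)$, the same event gives
\[
\E\ell_\beta\ge\E\{\min(\mu,1-\mu)|x^T\beta|\}\ge c\|\beta\|,
\]
while the risk at zero is $\log2$. Thus the minimizer in any submodel exists and is bounded. In the linear model this holds because the minimizer is a projection. This verifies Conditions \ref{c1}--\ref{c3} for every $S\supset\cM$.

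The same argument, applied to $(1,x_j)$, bounds the marginal intercept $\alpha_j$ and slope $\gamma_j$. The marginal score equations then give
\[
|\Cov(x_j,y)|=|\Cov\{x_j,b'(\alpha_j+\gamma_jx_j)\}|\ge c|\gamma_j|.
\]
For the inequality, write the covariance using an independent copy $x_j'$, and restrict to the event where $|x_j-x_j'|\ge c$ and both variables are bounded.

By Bernstein's inequality, all sample covariances are within $n^{-\kappa}/(2L)$ of their targets, except with probability at most $Cp\exp(-cn^{1-2\kappa}/L^3)\to0$. On this event $S\supset\cM$ for large $n$. Since $\sum_j\Cov(x_j,y)^2\le\|\Var(x)\|\Var(y)\le C$, we also have $q\le Cn^{2\kappa}L^2$.

\subsection{Proof of Theorem \ref{t3}}
We combine a least favorable first-order path with a random-sign perturbation of the kind used in minimax testing \cite{IS}. Constants may depend on $t$, and $P=P^{(n)}$.

\emph{Step 1: the alternatives.} Let $a=t/\tau\to0$. Let $r(x)$ be $\min\{\cK(x),h^2a^{-1/2}\}$ minus its mean. Since $0\le\cK\le K(x^Tw)^2$,
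\[
|ar|\le C\sqrt a,\qquad \|r\|_{L^2}\le Ch^2,\qquad \|r-(\cK-H)\|_{L^2}=o(h^2).
\]
For $\varsigma$ uniform on $\{-1,1\}^d$, put $\vartheta=\sqrt{2a/n}\,B\varsigma$ and $u=2aw+\vartheta$. Under $Q_\varsigma$, let the covariates have density $1+ar$ with respect to their original law, and let the coefficient vector be $\beta^*+u$.

Put $\bar u^2=a^2h^2+ad/n$, so that $\|u\|+\|\vartheta\|\le C\bar u$. From $\tau^2\asymp d+nh^2$ we get
\begin{equation}\label{sizes}
na^2h^2\le C,\qquad n\bar u^4\le C(a^2+d/n)\to0,\qquad \tau/n\asymp a(h^2+d/n).
\end{equation}

\emph{Step 2: their ERE.} Let $\mathcal B(s,s_0)=b(s_0)-b(s)-b'(s)(s_0-s)$. Then $H(Q_\varsigma)$ is the minimum over $\gamma$ of the convex function
\[
2\E\{(1+ar)\,\mathcal B(\eta+x^Tu,\ \eta^0+x_{-m}^T\gamma)\}.
\]
Its Hessian is bounded below on a fixed ball around zero. By \eqref{score} and $(J\vartheta)_{-m}=0$, its gradient at zero is $O(ah+\bar u^2)$. Hence the minimizer exists and tends to zero, and the minimum is within $O(a^2h^2+\bar u^4)=o(\tau/n)$ of the value at zero. In particular, $Q_\varsigma\in\cP(2K)$ for large $n$.

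Since $\partial_s\mathcal B=b''(s)(s-s_0)$, the value at zero is
\[
H+a\E(r\cK)+2w^TJu+u^TJu+O(ah^3\bar u+h\bar u^2+\bar u^3).
\]
The remainder is $o(\tau/n)$, by \eqref{sizes} and $hd/n\le\sqrt{d/n}\,(h^2+d/n)$. Now use $\vartheta^TJ\vartheta=2ad/n$ and $\sigma^2=4w^TJw+\Var(\cK)$ to obtain
\[
H(Q_\varsigma)=H+a\sigma^2+2ad/n+O(|w^TJ\vartheta|)+o(\tau/n).
\]
The variable $w^TJ\vartheta$ is centered, with standard deviation at most $Ch\sqrt{a/n}\le C\sqrt a\,\tau/n$. So on a set of signs whose probability tends to one,
\[
H(Q_\varsigma)=H+\{t+o(1)\}\tau/n
\]
uniformly. Call these signs good.

Also $v(Q_\varsigma)-v\to0$ uniformly. Along subsequences with $h\to0$, both quantities tend to one. Along subsequences with $h$ bounded below, $H$ and $\sigma^2$ change by $o(1)$, because the two coefficient vectors and the covariate density do. Hence $\tau(Q_\varsigma)/\tau\to1$ for good signs.

\emph{Step 3: the second moment.} Let $\mathcal L$ be the likelihood ratio of the mixture of the $Q_\varsigma^{\otimes n}$ with respect to $P^{\otimes n}$. Primes denote quantities built from an independent copy $\varsigma'$. Put $U=x^Tu$ and $U'=x^Tu'$. For one observation, the expected product of the two likelihood ratios is $\E\{(1+ar)^2e^\Lambda\}$, where
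\begin{align*}
\Lambda&=b(\eta+U+U')-b(\eta+U)-b(\eta+U')+b(\eta)\\
&=b''(\eta)UU'+\tfrac12b'''(\eta)UU'(U+U')+O(U^4+U'^4).
\end{align*}
Since $|\Lambda|\le K|UU'|$ and $\bar u\to0$, Condition \ref{c1} shows that this expectation equals
\[
1+a^2\E r^2+u^TJu'+\tfrac12\E\{b'''(\eta)(x^T\vartheta)(x^T\vartheta')\,x^T(\vartheta+\vartheta')\}+O(ah\bar u^2+\bar u^4).
\]
The remainder is $o(1/n)$ by \eqref{sizes}. Raising to the $n$th power and averaging over the signs gives
\[
\E_P\mathcal L^2\le\E_{\varsigma,\varsigma'}\exp\{na^2\sigma^2+2a\varsigma^T\varsigma'+R+R'+o(1)\}.
\]
Here $R=n\vartheta'^T[2aJw+\frac12\E\{b'''(\eta)(x^T\vartheta)^2x\}]$, and $R'$ is obtained by exchanging $\varsigma$ and $\varsigma'$.

Given $\varsigma$, the variable $R$ is a Rademacher sum with variance at most $Can(a^2h^2+\bar u^4)\le Ca$. So every fixed exponential moment of $R$, and likewise of $R'$, tends to one. Also $\E e^{\lambda\varsigma^T\varsigma'}\le e^{\lambda^2d/2}$. Apply H\"older's inequality, and let the exponent on the factor $e^{2a\varsigma^T\varsigma'}$ decrease to one. Since $a^2(n\sigma^2+2d)=t^2$, we obtain
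\begin{equation}\label{second}
\limsup\E_P\mathcal L^2\le e^{t^2}.
\end{equation}

\emph{Step 4: the power envelope.} We have $\Var(M_v)=n\sigma^2+2dv^2=\tau^2\{1+O(\delta)\}$, and $\chi^2_{d,\lambda}$ is asymptotically normal as $d+\lambda\to\infty$. By Theorem \ref{t2}(a) and Step 2, $V=n(\hat H_m-H)/\tau$ therefore tends in law to $N(0,1)$ under $P$ and to $N(t,1)$ under the mixture.

Put $g(s)=e^{ts-t^2/2}$, and let $G_0\sim N(0,1)$. For fixed $A>0$, expand the square and use these two limits with \eqref{second}. This gives
\[
\limsup\E_P\{\mathcal L-g(V)\wedge A\}^2\le\E\{g(G_0)-g(G_0)\wedge A\}^2 .
\]
The right side tends to zero as $A\to\infty$. Hence $\E_P(\mathcal L-\lambda)_+\to\E\{g(G_0)-\lambda\}_+$ for every $\lambda>0$. Let $\varphi$ be any test of asymptotic size at most $\alpha'\in(0,1)$, and take $\lambda=g(z_{\alpha'})$. Then
\begin{equation}\label{env}
\limsup\E_P(\mathcal L\varphi)\le\lambda\alpha'+\E\{g(G_0)-\lambda\}_+=\Phi(t-z_{\alpha'}).
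\end{equation}

For (b), apply \eqref{env} to $\varphi=1\{\hat L>H\}$, and choose the good sign with the smallest power. For (a), build the mixture with some $t'>t$, and take $\varphi=1\{\hat U\ge H+t\tau/n\}$. Its power is at least $1-\alpha-o(1)$. By \eqref{env}, every limit point of its size is at least $1-\Phi(t'-z_\alpha)$. Now let $t'\downarrow t$.

For (c), the normal approximation to $\chi^2_{d,\lambda}$ and the consistency of $\hat v$ give
\[
\pi(H+s\tau/n)=\Phi(V-s)+o_P(1)
\]
for fixed $s\ge0$, under both $P$ and $Q^{(n)}$. Take $s=t$ under $P$, and $s=0$ under $Q^{(n)}$.

\subsection{Proof of Proposition \ref{p2}}
Fix $u>0$, and compare $\beta_m^*=u/\sqrt n$ with $\beta_m^*=(u+1)/\sqrt n$. In both cases draw $\beta^*_{-m}$ from $N(0,I_r/r)$, where $r=q-1$. Then $v\to1$, and $\|\beta^*\|\le3$ with probability tending to one.

Given the design, the two mixtures are normal with covariance $I_n+A$, where $A=\mathbf X_{-m}\mathbf X_{-m}^T/r$. Their means differ by $\mathbf X_m/\sqrt n$. By the Cauchy--Schwarz inequality, their expected squared Mahalanobis distance is
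\[
\frac1n\E\,\mathrm{tr}(I_n+A)^{-1}\le1-\frac{(\E\,\mathrm{tr}A)^2}{n\,\E\,\mathrm{tr}(A+A^2)}=1-\frac r{n+2r+1}\le1-c,
\]
where $c>0$ depends on $\liminf q/n$. By concavity, their total variation distance is at most $2\Phi(\sqrt{1-c}/2)-1$.

If the approximation held uniformly, the test $1+n\hat H_m>(u+1/2)^2$ would have limiting power minus size arbitrarily close to $2\Phi(1/2)-1$ for large $u$. This is a contradiction.

\section{Supporting Lemmas and Their Proofs}

\begin{lem}\label{l1}
Under Conditions \ref{c1}--\ref{c3}, $|b^{(l)}|\le l!\,C^l$ on $I$ for $l\ge2$, and $b$ equals its Taylor series within distance $c$ of each point of $I$. In both models, $b_0$ has bounded sub-exponential norm and $|b_l|\le C^l$ for $l\ge1$. Moreover, $|b_l-b_l^0|\le C^{l+1}|x^Tw|$ for $l\ge0$.
\end{lem}
\begin{proof}
At a natural parameter $s\in I$, the moment generating function of $y-b'(s)$ is $\exp\{b(s+u)-b(s)-ub'(s)\}$. It is at most $e^{Ku^2/2}$ for real $|u|\le1/K$. So $y-b'(s)$ is uniformly sub-exponential, and the generating function is within $1/2$ of one on a complex disc of radius $c$. Cauchy's estimate for its logarithm gives the claims about $b$. The bound on $b_l-b_l^0$ follows from the mean value theorem on $I$. The case $l=0$ then shows that $b_0^0$ is sub-exponential.
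\end{proof}

\begin{lem}\label{l2}
Assume Conditions \ref{c1}--\ref{c4}, and let $n/2\le|A|=k\le n$. Then $\|F_A\|_{L^4}\le C$ and $\|T_A-F_A\|_{L^2}\le Cn^{-3}$. With probability at least $1-2n^{-12}$, both maximum likelihood estimators exist uniquely and satisfy $\max_{i\in A}|X_i^T(\hat\theta-\theta)|\le C\en$.
\end{lem}
\begin{proof}
We apply the leave-one-out method (see, for example, \cite{EK}) to the coefficients of the formal solution. Fix one model, and let $Q=P+t(P_k-P)$. Let $\Delta=\sum_{j=1}^N\Delta_jt^j$ be the solution of \eqref{rec}, truncated at degree $N$. Let $\Delta^{(i)}$ be its analogue for $Q-tk^{-1}\delta_{Z_i}$; it is independent of $Z_i$.

\emph{Step 1: one controlling variable.} With the convention $0/0=0$, define
\begin{gather*}
\Lambda=1+\|P_k[xx^T]\|,\qquad s=\delta+\|P_k[b_0x]\|+\|P_k[b_1xx^T]-J\|,\\
V=1+\max_i|b_0(Z_i)|,\qquad W=\sqrt L+\max_i\|X_i\|,\\
R=\sqrt L+\max_{i,j}\frac{|X_i^T\Delta_j^{(i)}|}{\|\Delta_j^{(i)}\|},\qquad \zeta=\Lambda\Big(Rs+\frac{W^2V}k\Big).
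\end{gather*}
Let $\nu=48L$. Net arguments for sub-Gaussian vectors \cite[Chapter 4]{Ver} give $\|x\|_{L^\nu}\le C\sqrt{q+\nu}$. For a bounded weight $\lambda$, they also give
\[
\|(P_k-P)[\lambda xx^T]\|_{L^\nu}\le C\{\sqrt{(q+\nu)/k}+(q+\nu)/k\}.
\]
For independent centered vectors $\chi_i$, Proposition 3.1 of \cite{GLZ} states that
\[
\Big\|\sum\chi_i\Big\|_{L^\nu}\le C\Big\{\E\Big\|\sum\chi_i\Big\|+\sqrt\nu\,\Big\|\sum\Cov(\chi_i)\Big\|^{1/2}+\nu\big\|\max_i\|\chi_i\|\big\|_{L^\nu}\Big\}.
\]
Hence $\|P_k[b_0x]\|_{L^\nu}\le C(\delta+L^2\sqrt{q+L}/n)\le C\delta$. Each ratio in $R$ is sub-Gaussian, by independence. So the $L^\nu$ norms of $\Lambda,s,V,W,R$ are at most constant multiples of $1,\delta,L,\sqrt n\,\delta,\sqrt L$, respectively. H\"older's inequality gives
\begin{equation}\label{zeta}
\|\zeta\|_{L^{12L}}\le C\en .
\end{equation}

\emph{Step 2: a deterministic bound.} For $\rho>0$ and a polynomial $f$ in $t$, let $[f]=\sum_j\rho^j\|f_j\|$. Put
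\[
a=[\Delta],\qquad \gamma_j=\max_i\|\Delta_j-\Delta_j^{(i)}\|,\qquad \gamma=\sum_j\rho^j\gamma_j,\qquad \mu=Ra+3W\gamma .
\]
Since $R\le W$, both $|X_i^T\Delta_j|$ and $|X_i^T\Delta_j^{(i')}|$ are at most $R\|\Delta_j\|+3W\gamma_j$, for all $i,i'$. Also $\sqrt L(a+\gamma)\le\mu$. Consider
\begin{equation}\label{Qeq}
J\Delta+tP_k[b_0x]+t(P_k[b_1xx^T]-J)\Delta+\sum_{l=2}^N\{(1-t)P+tP_k\}[b_lx(x^T\Delta)^l].
\end{equation}
It vanishes through degree $N$. With $\Delta^{(i)}$ in place of $\Delta$, it equals $tk^{-1}\delta_{Z_i}[x\psi(x^T\Delta^{(i)})]$ through degree $N$. For $l\ge1$ and any vectors $u_1,\dots,u_l$,
\begin{align*}
\Big\|P\Big[b_lx\prod_rx^Tu_r\Big]\Big\|&\le(C\sqrt l)^{l+1}\prod_r\|u_r\|,\\
\Big\|P_k\Big[b_lx\prod_rx^Tu_r\Big]\Big\|&\le C^l\Lambda\|u_1\|\prod_{r\ge2}\max_i|X_i^Tu_r| .
\end{align*}
Apply these bounds, coefficient by coefficient, to \eqref{Qeq} and to the difference of its two versions. In the difference, let $u_1$ be the coefficient of $\Delta-\Delta^{(i)}$. If $\mu\le c$, the sums over $l\le N\le L$ are dominated by geometric series, and we get
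\begin{align*}
a&\le C\rho s+C\{\rho s+(1+\rho)\Lambda\mu\}a,\\
\gamma&\le C\rho WV/k+C\{\rho s+(1+\rho)\Lambda\mu\}\gamma .
\end{align*}
Therefore $\Lambda\mu\le C\rho\zeta+C\{\rho\zeta+(1+\rho)\Lambda\mu\}\Lambda\mu$. Because \eqref{rec} is triangular, this also holds with the left side truncated at degree $j$, and with the right side and the condition $\mu\le c$ truncated at degree $j-1$. Induction on $j$ gives, for a small constant $c_1$,
\begin{equation}\label{mu}
\Lambda\mu\le C\rho\zeta\qquad\text{whenever }\rho(1+\rho)\zeta\le c_1 .
\end{equation}
Let $G(t)$ be the whole polynomial \eqref{Qeq}, and let $f(t)=\sum_{l=0}^NQ[b_l(x^T\Delta)^{l+1}]/(l+1)$. For $\rho$ as in \eqref{mu}, the same estimates give
\begin{equation}\label{Gf}
[G]\le C,\qquad [f]\le\rho sa+C(1+\rho)\mu^2\le C .
\end{equation}

\emph{Step 3: moments of $F_A$.} By \eqref{vm}, $F_A=P_kg_1+2\sum_{j\le N}(f_j^0-f_j)$. The random radius $\rho=c/(\zeta+\sqrt\zeta)$ is always allowed in \eqref{mu}. So $|f_j|\le C\{C(\zeta+\sqrt\zeta)\}^j$ for every sample. By \eqref{zeta}, $\|f_j\|_{L^4}\le C(C\sqrt{\en})^j$ for $j\le N$. Hence $\|F_A\|_{L^4}\le C$.

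\emph{Step 4: comparison with the fitted model.} By \eqref{zeta} and Markov's inequality, $\zeta\le C\en$ with probability at least $1-n^{-12}$. Work on this event. There $s\le C\en$ and $W\le\sqrt n$, and $\Lambda\le C$ because $\zeta\ge\Lambda\en$. We may take $\rho=\en^{-3/8}$, for which $\rho^{-N}\le n^{-3}$. Since $G$ vanishes through degree $N$, \eqref{mu} and \eqref{Gf} give
\[
\|G(1)\|+\Big|f(1)-\sum_{j\le N}f_j\Big|\le Cn^{-3},\qquad \max_i|X_i^T\Delta(1)|\le\mu/\rho\le C\en .
\]
At these arguments, the omitted Taylor terms of $\psi$ and $\Psi$ sum to at most $(C\en)^{N+1}\le n^{-4}$. So at $\theta+\Delta(1)$, the empirical loss has gradient $O(n^{-3})$ and value $P_k\ell_\theta+\sum_{j\le N}f_j+O(n^{-3})$.

On the ball of radius $n^{-2}$ around this point, every linear predictor is within $C\en$ of its value at $\theta$. The Hessian there has eigenvalues at least $1/K-C\en\ge1/(2K)$. By convexity, the minimizer exists, is unique, and lies within $Cn^{-3}$ of $\theta+\Delta(1)$. The minimum is $P_k\ell_\theta+\sum_{j\le N}f_j+O(n^{-3})$.

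When the events for both models hold, the untruncated $T_A$ is thus within $Cn^{-3}$ of $F_A$. It is at most $P_kg_1+C$, which exceeds $n$ with probability at most $Cn^{-12}$. On the remaining event, of probability at most $Cn^{-12}$, use $0\le T_A\le n$ and $\|F_A\|_{L^4}\le C$. This gives $\|T_A-F_A\|_{L^2}\le Cn^{-3}$.
\end{proof}

The next lemma quantifies the cancellation between the two models at every order. It is the reason why the nuisance dimension does not enter the rate in Theorem \ref{t1}.

\begin{lem}\label{l3}
Assume Conditions \ref{c1}--\ref{c4}, and let $\bar q=q+L$ and $\omega=h+\sqrt{d/\bar q}$. At independent arguments,
\[
\|g_{j+1}\|_{L^2}\le\omega\,(Cj\sqrt{\bar q})^j\quad(1\le j<N),\qquad \|\bar g_2(z,z')/2-\xi(z)^T\xi(z')\|_{L^2}\le Ch\sqrt q .
\]
\end{lem}
\begin{proof}
Take $\D=\sum_{i\le j}t_i\delta_{Z_i}+t_0\delta_z$ in \eqref{vm}, and differentiate at $t_0=0$. The terms containing derivatives of $\Delta$ and $\Delta^0$ vanish by the score equations. Hence $g_{j+1}(Z_1,\dots,Z_j,z)$ is the coefficient of $t_1\cdots t_j$ in
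\begin{equation}\label{envelope}
2\{\Psi^0(x^T\Delta^0)-\Psi(x^T\Delta)\},
\end{equation}
evaluated at $z$, where now $\D=\sum_{i\le j}t_i\delta_{Z_i}$.

We may work modulo $t_1^2,\dots,t_j^2$. Then $\Delta=\sum_A\Delta_A\prod_{i\in A}t_i$, and $\Delta_A$ depends only on $(Z_i)_{i\in A}$. In every product that survives, the index sets are disjoint, including the index of a point mass. The factors are therefore independent.

For a random vector $f$, put $|f|_{\rm s}=\|f\|_{L^2}$ and $|f|_{\rm w}=\sup_{\|u\|=1}\|u^Tf\|_{L^2}$. For a series, put $\|\Delta\|_{\rm s}=\sum_A\rho^{|A|}|\Delta_A|_{\rm s}$, and define $\|\Delta\|_{\rm w}$ likewise. Here $\rho=c_2/(j\sqrt{\bar q})$ for a small constant $c_2$.

Let $f_1,\dots,f_l$ and $z$ be independent, with $l\le N$. Conditioning on $z$ and using $\|x\|_{L^{4N}}\le C\sqrt{\bar q}$, we get for any weight $\lambda$
\begin{equation}\label{prod}
\Big\|\lambda(z)\prod_{r\le l}x^Tf_r\Big\|_{L^2}\le\|\lambda\|_{L^4}\prod_{r\le l}\big(C\sqrt{\bar q}\,|f_r|_{\rm w}\big).
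\end{equation}
A further factor $x^Tf_0$, with $f_0$ independent of the rest, can be absorbed into the weight by conditioning on $f_0$. This replaces $\|\lambda\|_{L^4}$ by $C\|\lambda\|_{L^8}|f_0|_{\rm s}$. We also use
\begin{equation}\label{bessel}
\|P[xg]\|\le C(Pg^2)^{1/2}.
\end{equation}

\emph{Step 1: the weak norm.} Let $u$ be a unit vector. After multiplication by $u^T$, a term of the first sum in \eqref{rec} has the form $f_1^TP[x\,b_l\,u^Tx\prod_{r\ge2}x^Tf_r]$. By independence, \eqref{bessel} and \eqref{prod}, its $L^2$ norm is at most $C^l|f_1|_{\rm w}\prod_{r\ge2}\sqrt{\bar q}\,|f_r|_{\rm w}$. For the point-mass terms, use \eqref{prod} with $\lambda=b_lu^Tx$. So $\alpha=\sqrt{\bar q}\,\|\Delta\|_{\rm w}$ satisfies
\[
\alpha\le\sum_{l\ge2}(C\alpha)^l+Cc_2\sum_{l\ge0}(C\alpha)^l .
\]
As before, the right side involves only lower degrees. Induction on the degree gives $\alpha\le Cc_2$, and the same bound holds for $\Delta^0$.

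\emph{Step 2: the difference of the two solutions.} Let $\Theta=\Delta-\Delta^0$. Its modality block is that of $\Delta$, so
\[
\|\Theta_m\|_{\rm s}\le\sqrt d\,\|\Delta\|_{\rm w}\le\sqrt{d/\bar q}.
\]
Subtracting the score equations gives $Q[x_{-m}\{\psi(x^T\Delta)-\psi^0(x^T\Delta^0)\}]=0$. The expression in braces is
\begin{equation}\label{split}
\sum_{l\ge1}b_l\,x^T\Theta\sum_{r=0}^{l-1}(x^T\Delta)^r(x^T\Delta^0)^{l-1-r}+\sum_{l\ge0}(b_l-b_l^0)(x^T\Delta^0)^l .
\end{equation}
Under $P$, the term $l=1$ of the first sum contributes $J_{-m,-m}\Theta_{-m}+J_{-m,m}\Theta_m$, and the term $l=0$ of the second contributes zero. By \eqref{bessel}, \eqref{prod} and Lemma \ref{l1}, the other $P$-terms have total strong norm at most $Cc_2(\|\Theta\|_{\rm s}+h)$.

For the point masses, include $\|x\|$ in the weight in \eqref{prod}. Their total strong norm is at most $Cj\rho\sqrt{\bar q}\,(\|\Theta\|_{\rm s}+h)$, and $j\rho\sqrt{\bar q}=c_2$. Thus
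\[
\|\Theta\|_{\rm s}\le C\sqrt{d/\bar q}+Cc_2(\|\Theta\|_{\rm s}+h),
\]
and so $\|\Theta\|_{\rm s}\le C\omega$.

Now split \eqref{envelope} as in \eqref{split}, and apply \eqref{prod} once more. This gives
\[
\rho^j\|g_{j+1}\|_{L^2}\le C(\|\Theta\|_{\rm s}+h)\le C\omega,
\]
which is the first claim.

\emph{Step 3: the second kernel.} For $j=1$, formula \eqref{envelope} gives
\[
g_2(z,z')/2=b_0(z)b_0(z')\,x^TJ^{-1}x'-b_0^0(z)b_0^0(z')\,x_{-m}^TJ_0^{-1}x'_{-m}.
\]
This kernel is already degenerate. By \eqref{block}, subtracting $\xi(z)^T\xi(z')$ replaces $J^{-1}$ by $(J_{-m,-m})^{-1}$. We have $\|(J_{-m,-m})^{-1}-J_0^{-1}\|\le Ch$ and $\|b_0-b_0^0\|_{L^4}\le Ch$. For any weights $\lambda,\lambda'$ and matrix $M$,
\[
\|\lambda(z)\lambda'(z')x^TMx'\|_{L^2}\le C\sqrt q\,\|M\|\,\|\lambda\|_{L^4}\|\lambda'\|_{L^4}.
\]
Changing the two weights and the matrix one at a time proves the second claim.
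\end{proof}

\begin{lem}\label{l4}
For $d\ge1$, $\lambda\ge0$ and $s>0$, the variable $\chi^2_{d,\lambda}$ falls in any interval of length $s\sqrt{d+\lambda}$ with probability at most $C\sqrt s$, where $C$ is absolute.
\end{lem}
\begin{proof}
We may assume $s\le1$. Put $\mu=\sqrt\lambda$, and write $\chi^2_{d,\lambda}=(G_1+\mu)^2+\chi^2_{d-1}$ with independent terms. It suffices to prove the bound for one of the two terms. If $d\ge3$ and $\lambda\le d$, the second term has density at most $C/\sqrt d$, which is enough.

Otherwise $\sqrt{d+\lambda}\le2(1+\mu)$. The first term has density at most $u^{-1/2}e^{-(\sqrt u-\mu)^2/2}$ at $u>0$. This is at most $2/(1+\mu)$ when $\sqrt u\ge(1+\mu)/2$, and at most $Cu^{-1/2}e^{-c\mu^2}$ elsewhere. Its integral over the interval is at most $4s+C\sqrt{s(1+\mu)}\,e^{-c\mu^2}\le C\sqrt s$.
\end{proof}

\end{document}
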